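# A Sharp Threshold at $1/e$ for Recovering a Hidden Community with Circuits of Small Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A community of $K$ vertices with edge probability $p$ is planted in an $n$-vertex random graph with edge probability $q$, where $p/q>1$ is fixed and $n/(\log n)^{O(1)}\le K\le o(n)$. Hajek, Wu and Xu showed that local algorithms recover it if and only if $\lambda=K^2(p-q)^2/((n-K)q)$ exceeds $1/e$, although exhaustive search succeeds for every fixed $\lambda>0$. We prove, without any complexity assumption, that $1/e$ is also the threshold for Boolean circuits of small depth that read the whole graph. For $\lambda>1/e$, polynomial size and depth $O(\log^* n)$ suffice. For $\lambda<1/e$, a polynomial-size circuit needs depth $\Omega(\log n/(\log(np)\log\log n))$ even to improve on the empty estimate, and a constant-depth circuit needs size $\exp(n^{\Omega(1/\log(np))})$. The lower bounds persist if $n^{1-\epsilon}$ gates may compute arbitrary functions of the graph. We also determine the community size below which such circuits miss the information limit of exact recovery.

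## 1 Introduction

A small dense community in a sparse random graph can be identifiable long before any known efficient algorithm finds it. This paper proves that the gap is real, and locates it exactly, for a standard model of parallel computation.

**Definition 1 (Planted dense subgraph model).** Let $C^*$ be a uniformly random $K$-subset of $[n]$, with indicator vector $\sigma$. Given $\sigma$, each pair of vertices is joined independently, with probability $p$ if it lies inside $C^*$ and with probability $q<p$ otherwise. We write $G$ for the graph and $\mathbb P$ for the law of $(\sigma,G)$.

**Definition 2 (Recovery).** An estimator $\widehat C$ achieves *weak recovery* if $|\widehat C\triangle C^*|/K\to0$ in probability, and *exact recovery* if $\mathbb P\{\widehat C=C^*\}\to1$.

**Definition 3 (Circuit estimator).** A circuit reads the adjacency matrix of $G$ and outputs the indicator vector of $\widehat C$. It has NOT gates and AND and OR gates of unbounded fan-in. It may also have *oracle gates*, each of which outputs one arbitrary Boolean function of $G$. Its size counts inputs and gates. Circuits may be nonuniform and randomized.

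The relevant signal-to-noise ratio is
$$\lambda=\frac{K^2(p-q)^2}{(n-K)q}.$$
For slightly sublinear $K$, Hajek, Wu and Xu [9] proved that $\log^*n+O(1)$ rounds of belief propagation (BP) achieve weak recovery when $\lambda>1/e$, and that every local algorithm fails when $\lambda\le 1/e$. Their aim was to find where the computational and statistical limits separate. Their converse, however, restricts the information available to an algorithm, which sees only a small ball around the vertex being classified. The whole graph essentially determines $C^*$ for every fixed $\lambda>0$ [10]. This leaves the following question: *is $1/e$ a provable limit on computation for algorithms that see the whole graph?*

We show that it is, for circuits of small depth. At $\lambda=1/e$ the depth needed by polynomial-size circuits jumps from $O(\log^*n)$ to $(\log n)^{1-o(1)}$. The lower bound allows $n^{1-\epsilon}$ oracle gates. A circuit may therefore use global counts, eigenvalues, values of semidefinite programs, or $n^{1-\epsilon}$ bits of the maximum likelihood estimate.

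There are two obstacles to using known methods. First, small-depth circuits are approximable by low-degree polynomials under a product measure, but $\mathbb P$ is a mixture of product measures and the approximating polynomial depends on $\sigma$. Second, $\mathbb P$ cannot be replaced by an Erdős–Rényi law, because a constant-depth circuit distinguishes the two by counting edges approximately.

We construct a different reference measure. Each directed edge is colored by a quantized history of its BP messages. We generate the graph by sampling small colored trees and matching their loose half-edges within groups of constant size. Given the trees and the groups, the reference measure makes these matchings independent and uniform. The colors absorb the information carried by trees, so the low-degree likelihood ratio is governed by cycles. Cycles of length $\ell$ have total weight about $\gamma^\ell$, where
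$$\gamma e^{-\gamma}=\lambda,\qquad 0<\gamma<1. \tag{1}$$
Thus $\lambda<1/e$ becomes a Kesten–Stigum condition for the colored model.

The constructed law is dominated by $\mathbb P$ only up to a factor $\exp(n^{0.7})$. Concentration of measure turns this loss into a short list of corrections to the input. A union bound then absorbs the corrections together with the oracle gates.

## 2 Related work

The constant $1/e$ was found by Deshpande and Montanari [5] for hidden cliques and by Montanari [17] for sparse graphs. It was established for local algorithms and sublinear communities in [9].

The closest later result is by Sohn and Wein [20]. Sharpening [19], they show that polynomials of degree up to a small multiple of $q/(p-q)^2$ have asymptotically trivial mean squared error when $\lambda<1/e$. Because of the first obstacle above, this does not directly give a circuit lower bound. Hardness against general algorithms has been derived from a form of the low-degree conjecture [13] and, in part of the dense regime, from a variant of the planted clique conjecture [4]. Our result is unconditional and concerns a restricted class.

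Average-case lower bounds for small-depth circuits are known for small cliques [18], random optimization [7] and broadcasting on trees [16]. Gamarnik, Mossel and Zadik [8] show that such circuits cannot reach a sufficiently sharp *information-theoretic* threshold. Here the threshold lies inside the region where recovery is statistically possible, and it is matched by an upper bound in the same circuit class.

The proof borrows several ideas. The exponential moment recursion is from [9]. Gluing colored half-edges follows Bordenave and Caputo [2], and the cycle expansion follows Hopkins and Steurer [12]. Appendix A adapts Braverman's sandwiching argument [3], using [11, 22], and the influence argument of [8]. Its $L^4$ approximation step is dual to heat smoothing on tail spaces, as in [15].

## 3 Main results

**Assumption 1.** The constants $c=p/q>1$, $\lambda>0$ and $b>0$ are fixed, and $n/(\log n)^b\le K\le o(n)$.

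Under this assumption $np\asymp(n/K)^2$, so the mean degree diverges and is at most polylogarithmic.

### 3.1 Upper and lower bounds for weak recovery

The upper bound is an implementation of the algorithm of [9].

**Theorem 1.** Suppose Assumption 1 holds with $\lambda>1/e$. There are circuits of polynomial size and depth $O(\log^*n)$, without oracle gates, such that $\mathbb E|\widehat C\triangle C^*|=o(K)$.

The converse is our main result.

**Theorem 2 (Converse for circuits).** Suppose Assumption 1 holds with $\lambda<1/e$, and fix $\epsilon>0$. There is $c_0=c_0(b,c,\lambda,\epsilon)>0$ with the following property. Let $\widehat C$ be computed by a circuit of size $S\ge n$ and depth $H\ge1$, with at most $n^{1-\epsilon}$ oracle gates, where
$$H\log\log S\le c_0\frac{\log n}{\log(np)}. \tag{2}$$
Then
$$\mathbb P\left\{|\widehat C|\le2K\ \text{ and }\ |\widehat C\cap C^*|\ge(K/n)^{1/3}K\right\}\to0. \tag{3}$$
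In particular, $|\widehat C\triangle C^*|\ge(1-o(1))K$ with probability tending to one.

The empty estimate makes exactly $K$ errors, so these circuits do asymptotically no better. For polynomial size, (2) allows depth of order $\log n/(\log(np)\log\log n)$, which is always $\Omega(\log n/(\log\log n)^2)$. By the simulation in [21], the same lower bound holds for the running time of concurrent-read concurrent-write parallel machines with polynomially many processors.

The exponent $1-\epsilon$ cannot be replaced by $1$, since $n$ oracle gates can output the maximum likelihood estimate. We do not treat $\lambda=1/e$, and we make no claim about circuits of unrestricted depth.

### 3.2 Exact recovery

Let $K=(\varrho+o(1))n/\log n$ for a constant $\varrho>0$. By [9, Appendix B], the information limit of exact recovery is $\lambda=\varrho/(e\rho_{\sf BP})$, where
$$\rho_{\sf BP}=\frac1{e(c-1)^2}\Big(1-\frac{c-1}{\log c}\log\frac{e\log c}{c-1}\Big).$$

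**Corollary 1.** Consider polynomial-size circuits of depth $o(\log n/(\log\log n)^2)$ with $O(\log n)$ oracle gates. Their threshold for exact recovery is $\lambda=\max\{1,\varrho/\rho_{\sf BP}\}/e$. Hence they attain the information limit if and only if $\varrho\ge\rho_{\sf BP}$.

In the upper bound the oracle gates only compute order statistics.

## 4 Quantized belief propagation on a random tree

In Sections 4 and 5, $\lambda<1/e$, $\gamma$ is given by (1), and $n$ is large. Without loss of generality $\epsilon\le1/10$. Constants $C$ may depend on $b,c,\lambda,\epsilon$. Put
$$\rho=\rho_1=K/n,\quad\rho_0=1-\rho,\quad d=nq,\quad\kappa=c-1,\quad w(x,y)=1+\kappa xy,\quad d_x=d\,w(x,\rho).$$
Then $d\kappa^2\rho^2=\lambda(1-\rho)$.

Fix an integer $1/\eta\ge16$ and $\theta\in[3/4,1)$ such that $(1+4\eta)\sqrt\gamma+4\eta\le\theta$. Set
$$\beta=\frac{\epsilon}{200},\qquad T=\Big\lfloor\frac{\beta^2\log n}{1000\log d}\Big\rfloor,\qquad\delta=\theta^{T/8}.$$
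Thus $\log(1/\delta)\asymp\log n/\log d$. In particular $\delta=n^{-o(1)}$ and $\log(1/\delta)\gg(\log d)^2$.

The random tree has a root with a $\mathrm{Bern}(\rho)$ label. A vertex with label $x$ has $\mathrm{Pois}(d\rho_yw(x,y))$ children with label $y$. Let $r$ be the posterior probability that the root has label 1, given the infinite unlabeled tree. For a statistic $y$ of the unlabeled tree, let $\mu$ be its law and $r(y)=\mathbb E[r\mid y]$.

Given root label $x$, the values $y_j$ of the statistic on the subtrees of the children form a Poisson process of intensity $d\,w(x,r(y))\mu(dy)$. The posterior given these values is therefore $g(L)$, where
$$L=e^{-d\kappa\rho}\prod_j(1+\kappa r(y_j)),\qquad g(L)=\frac{\rho L}{1-\rho+\rho L}.$$
Let $\mathbb E_0$ denote expectation given root label 0. The unconditional law of the $y_j$ has density $1-\rho+\rho L$ with respect to this conditional law, and
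$$\mathbb E_0L^k=\exp\big(d\,\mathbb E[(1+\kappa r(y))^k-1-k\kappa r(y)]\big),\qquad k\in\mathbb R. \tag{4}$$
We also use the standard bound $\|\mathrm{Pois}(x)\|_k\le x+k$.

### 4.1 Contraction of errors

**Lemma 1.**

(a) $d\kappa^2\mathbb Er^2\le\gamma$, and $\mathbb Er^k\le C_k\rho^k$ for each fixed integer $k\geq 2$.

(b) Let $R$ be the posterior given the children's values of a statistic $y$, and let $\mathsf e=r-r(y)$. Then $\|r-R\|_2\le\sqrt\gamma\,\|\mathsf e\|_2$. For fixed $A$ and all integers $4\le k\le2A\log d$,
$$\|r-R\|_k\le\tfrac1{16}\|\mathsf e\|_k+d^2\|\mathsf e\|_{k/2}.$$

*Proof.* (a) By change of measure, $\mathbb ER^k\le\rho^k\mathbb E_0L^k/(1-\rho)^{k-1}$. If $d\kappa^2\mathbb Er(y)^2\le\gamma$, then (4) gives $d\kappa^2\mathbb ER^2\le\lambda e^\gamma=\gamma$. Induction on the observed depth and martingale convergence prove the first claim. For fixed $k$ the exponent in (4) is $O(d\,\mathbb Er^2)=O(1)$, which proves the second.

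(b) Write $r=g(L')$ and $R=g(L)$, so that $L$ is a conditional expectation of $L'$ under $\mathbb E_0$. By change of measure and (4),
$$\mathbb E(r-R)^2\le\frac{\rho^2}{1-\rho}\big(\mathbb E_0L'^2-\mathbb E_0L^2\big)\le\frac{\rho^2}{1-\rho}\,e^\gamma d\kappa^2\|\mathsf e\|_2^2=\gamma\|\mathsf e\|_2^2.$$

Let $N$ be the number of children, $\mathsf e_j$ their errors, and $j_*$ a child maximizing $|\mathsf e_j|$. Let $L'_{-j}$ be $L'$ without its $j$th factor. Since $g$ is concave and $xg'(x)\le g(x)\le1$,
$$|r-R|\le\kappa|\mathsf e_{j_*}|\,g(L'_{-j_*})+\kappa\sum_{j\ne j_*}|\mathsf e_j|.$$

By the Mecke formula for Poisson processes, the first term has $k$th moment at most $\kappa^kcd\,\mathbb Er^k\,\|\mathsf e\|_k^k$. We claim $(16\kappa)^kcd\,\mathbb Er^k\le1$. For $k$ above a large constant $k_0$, this follows from $(16\kappa)^k\le d^{O(A)}$ and $\mathbb Er^{k_0}=O(d^{-k_0/2})$. For $4\le k\le k_0$, it follows from $d\,\mathbb Er^4\to0$.

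The $k$th power of the second term is at most $(\kappa N)^k\sum_{j\ne l}|\mathsf e_j\mathsf e_l|^{k/2}$. By the Mecke formula again, this term has $L^k$ norm at most
$$\kappa(cd)^{2/k}(cd+k+2)\|\mathsf e\|_{k/2}\le d^2\|\mathsf e\|_{k/2}.\qquad\square$$

### 4.2 Colors

Define statistics $z_t=(u_0,v_0,\dots,u_t,v_t)$ recursively, starting from $u_0=1$ and $v_0=\rho$. Here $v_t$ tracks the posterior and $u_t$ is an adaptive scale.

- Let $R_t$ be the posterior given the children's values of $z_{t-1}$.
- Let $u_t$ be the least integer power of 2 that is at least $\max\{u_{t-1}/8,|R_t-v_{t-1}|\}$.
- Let $v_t-v_{t-1}$ be $R_t-v_{t-1}$ rounded toward zero to a multiple of $\eta u_t$.

The statistic $z=z_T$ is called the *color*, and from now on $\mu$ denotes its law.

The value $z_t$ is a function of the children's values of $z_{t-1}$. This has a consequence that we use repeatedly. Take a finite multigraph with loose half-edges, called *stubs*, and prescribe an incoming color on each stub. Then there is exactly one way to assign colors to the directed edges, and outgoing colors to the stubs, so that each color leaving a vertex is computed from the other colors entering it. This follows by induction on $t$, and we refer to it as *uniqueness of colors*.

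**Lemma 2.** There are $n^{o(1)}$ colors. With probability at least $1-n^{-10}$,
$$|r-r(z)|\le\delta^3\qquad\text{and}\qquad\delta\le r\le1-\delta. \tag{5}$$

*Proof.* We have $v_t\in[0,1]$ and $u_t\le1$. The nonnegative integers $\log_2(8u_t/u_{t-1})$ sum to at most $3T$. Hence there are at most $16^T(2/\eta+1)^T=n^{o(1)}$ colors.

Let $\Phi_t(k)=\|r-v_t\|_k+\eta\|u_t\|_k$. From $|v_t-R_t|\le\eta u_t$ and $u_t\le u_{t-1}/8+2|R_t-v_{t-1}|$ we get
$$\Phi_t(k)\le(1+4\eta)\|r-R_t\|_k+4\eta\|r-v_{t-1}\|_k+\tfrac\eta4\|u_{t-1}\|_k.$$
Also $\|r-r(z_t)\|_k\le2\|r-v_t\|_k$, and the factor 2 is unnecessary for $k=2$. Lemma 1 now gives
$$\Phi_t(2)\le\theta\Phi_{t-1}(2),\qquad\Phi_t(k)\le\tfrac12\Phi_{t-1}(k)+3d^2\Phi_{t-1}(k/2)\quad(4\le k\le2A\log d).$$
Take $k$ to be a power of 2 in $[A\log d,2A\log d]$. Induction yields $\Phi_T(k)\le2(12d^2)^{\log_2k}\theta^T$, so $\|r-r(z)\|_k\le\delta^4$.

Next apply (4) to the full tree, with any exponent of absolute value at most $k+1$. On $\{r\le1/k\}$ the integrand is $O(k^2r^2)$. Elsewhere it is $d^{O(1)}$, and by Lemma 1(a) the probability of $\{r>1/k\}$ is smaller than every fixed power of $1/d$. These moments are therefore $e^{O(k^2)}$. It follows that $\|1/r\|_k$ and $\|1/(1-r)\|_k$ are $d^{O(1)}$.

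By Markov's inequality, (5) fails with probability at most $3\delta^{k/2}$. This is at most $n^{-10}$ when the constant $A$ is large. $\square$

Call a color *common* if $\mu(z)\ge n^{-\beta}$, and *rare* otherwise. The rare colors have total probability at most $n^{-3\beta/4}$. By (5), every common color has $r(z)\in[\delta/2,1-\delta/2]$.

### 4.3 Pieces

A *piece* $\mathbf t$ is a finite tree with stubs. Each stub $h$ is marked *tail* or *head* and has an incoming color $y_h$, and hence an outgoing color $z_h$. Let $\sigma_h$ be the label of the vertex carrying $h$, and define
$$W(\mathbf t,\sigma)=\prod_{\text{vertices }i}n\rho_{\sigma_i}e^{-d_{\sigma_i}}\prod_{\text{edges }ij}q\,w(\sigma_i,\sigma_j)\prod_{\text{stubs }h}\tfrac d2\mu(y_h)\,w(\sigma_h,r(y_h)).$$
Put $W(\mathbf t)=\sum_\sigma W(\mathbf t,\sigma)$. The *label law* of the piece is the Markov field $W(\mathbf t,\sigma)/W(\mathbf t)$.

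Let $m_h$ be the probability of $\sigma_h=1$ when the factor of $h$ is omitted. With
$$\phi(x,y)=\frac{x(1+\kappa y)}{1+\kappa xy},$$
the label law gives $\sigma_h=1$ probability $\phi(m_h,r(y_h))$. Its approximation in terms of colors is $\phi_h=\phi(r(z_h),r(y_h))$. Note that $1/c\le\partial_x\phi\le c$ on $[0,1]^2$.

A piece is *admissible* if each edge carries a rare color in at least one direction and each stub carries two common colors. It is *good* if, in addition, it has at most $n^\beta$ vertices and stubs in total, and $|m_h-r(z_h)|\le\delta^2$ for all stubs $h$.

Color both directions of every edge of the random tree, and orient the edges by fair coins. Cut every edge with two common colors into a tail and a head. The component of the root is the *root piece*. For admissible $\mathbf t$,
$$\Pr\{\text{the labeled root piece is isomorphic to }(\mathbf t,\sigma)\text{ rooted at }i\}=\frac{W(\mathbf t,\sigma)}{n\,|\mathrm{Aut}(\mathbf t,\sigma,i)|}. \tag{6}$$
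Automorphisms act on vertices and stubs. To see (6), define an *occurrence* of a rooted piece to be a copy of it at the root whose remaining incident edges have the marks and incoming colors of its stubs. By the Poisson description of the children, the right side is the expected number of occurrences. By uniqueness of colors, an occurrence of an admissible piece must be the root piece.

**Lemma 3.** The root piece is good with probability at least $1-n^{-2}$.

*Proof.* Let $\mathbb E_*$ refer to a path of length $\ell$ with an independent copy of the random tree rooted at each of its vertices. Since $1\le w\le c$, the Mecke formula gives, for $F\ge0$,
$$d^\ell\,\mathbb E_*F\le\mathbb E\sum_{\text{paths of length }\ell\text{ from the root}}F\le(cd)^\ell\,\mathbb E_*F. \tag{7}$$
The size of generation $\ell$ has $L^k$ norm at most $(cd+k)^\ell$.

Apply the left inequality with $\ell=T$ and use Cauchy–Schwarz. Under $\mathbb E_*$, the color at the end of the path is rare with probability at most $(2c)^Tn^{-3\beta/8}$. Hence a path edge at distance at least $T$ from both ends carries a rare color with probability at most $n^{-\beta/4}$.

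Let $j=\lceil80/\beta\rceil$. A path of length $3Tj$ has $j$ such edges whose colors are independent. The root piece therefore reaches depth $3Tj$ with probability at most
$$\big((cd)^{3T}n^{-\beta/4}\big)^j\le n^{-10}.$$
For each fixed $k$, the size of the ball of radius $3Tj$ has $L^k$ norm at most $n^{\beta/2}$. So the size condition fails with probability at most $2n^{-10}$.

Let $\mathcal E$ be the event that (5) holds in both directions on every edge at the root. By (7), $\Pr(\mathcal E^c)\le2cd\,n^{-10}$. On $\mathcal E$ we have $|r-\phi_h|\le C\delta^3$ for each stub $h$ at the root. By (6), the conditional mean of $r$ given the root piece is $\phi(m_h,r(y_h))$. Thus all stubs at the root satisfy $|m_h-r(z_h)|\le\delta^2$, unless $\Pr(\mathcal E^c\mid\text{piece})>\delta^3$. This exception has probability at most $n^{-9}$.

Finally, (6) shows that the root is uniform among the vertices of its piece. Passing from the root to all vertices costs a factor $n^\beta$. $\square$

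### 4.4 Chains of pieces

A *class* is an ordered pair $a=(z,y)$ of common colors. Its tails are the tail stubs with $(z_h,y_h)=(z,y)$. Its heads are the head stubs with $(z_h,y_h)=(y,z)$. Put
$$\Lambda_a=\tfrac{nd}2\,\mu(z)\mu(y)\,w(r(z),r(y))\ge n^{1-2\beta}.$$
Summed over all pairs of colors, common or not, this expression equals $\Lambda=\frac{nd}2w(\rho,\rho)$.

Let $J_a$ be the law on $\{0,1\}^2$ obtained by reweighting $\mathrm{Bern}(r(z))\otimes\mathrm{Bern}(r(y))$ by $w$. It has odds ratio $c$, and its marginal means are the values $\phi_h$ of the tails and the heads. Its correlation coefficient $\alpha_a$ satisfies
$$\alpha_a^2=\kappa^2\,\frac{r(z)(1-r(z))}{1+\kappa r(z)}\cdot\frac{r(y)(1-r(y))}{1+\kappa r(y)}\le\kappa^2r(z)r(y). \tag{8}$$

A *chain* is a sequence $(\mathbf t_j,h_j,h_j')_{j=1}^\ell$, $\ell\ge1$, of isomorphism types of good pieces with two distinct marked stubs. We require that $h_j'$ and $h_{j+1}$ be a tail and a head, in either order, of one class $a_j$. The weight of the chain is
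$$\prod_{j=1}^\ell\frac{W(\mathbf t_j)\,\mathrm{corr}^2(\sigma_{h_j},\sigma_{h_j'})}{|\mathrm{Aut}(\mathbf t_j,h_j,h_j')|}\ \prod_{j=1}^{\ell-1}\frac{(1+\eta)\alpha_{a_j}^2}{\Lambda_{a_j}},$$
with correlations taken under the label laws.

**Lemma 4.** The total weight of all chains is $O(nd^3)$.

*Proof.* Glue each $h_j'$ to $h_{j+1}$. Let $i_1,\dots,i_k$ be the path from $h_1$ to $h_\ell'$, and let $y,y'$ be the incoming colors of these two end stubs. Deleting the path edges and the end stubs leaves a piece $\mathbf s_j$ rooted at each $i_j$. Put $P_j=W(\mathbf s_j)/(n|\mathrm{Aut}(\mathbf s_j,i_j)|)$. Let $r_j$ be the mean of $\sigma_{i_j}$ under the label law of $\mathbf s_j$, and let $\bar r_j=r_j+\delta$.

Correlations multiply along a binary Markov chain. By the calculation in (8), each path edge therefore contributes at most $\kappa^2$ times the product of its two messages. The messages are exact inside a piece. On a glued edge they are the values $r(\cdot)$ of its colors, which are within $\delta^2$ of the exact outgoing messages.

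The message from $i_j$ to $i_{j+1}$ is at most $\bar r_j(1+\kappa m)$, where $m$ is the preceding message. It is thus at most $c\bar r_j$, and for $j\ge2$ at most $\bar r_j(1+c^2\bar r_{j-1})$. The same holds in the reverse direction.

Averaged over labels, the factors $w$ on the path edges and marked stubs contribute at most $\prod_j(1+c^2r_j)$. The remaining factors of a glued pair of class $(z,z')$ give $(d/2)^2\mu(z)\mu(z')/\Lambda_{(z,z')}\le q/2$, and the pair has two orientations. Summed over orientations, the weight is at most
$$Cnd^3\mu(y)\mu(y')\prod_{j=1}^kP_j\prod_{j=2}^{k-1}F(r_j),\qquad F(x)=(1+\eta)d\kappa^2(x+\delta)^2\big(1+c^2(x+\delta)\big)^3.$$

Fix $k,y,y'$. The sequence $(\mathbf s_j)$ determines all colors, and so determines which path edges are glued. Attach independent random trees to a $k$-vertex path with end stubs colored $y,y'$. If each $\mathbf s_j$ occurs in the $j$th tree, then the $\mathbf s_j$ are exactly what remains after cutting the off-path edges with two common colors. These events are therefore disjoint for different sequences, and have probability $\prod_jP_j$.

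Given such an event, the trees are independent and the posterior $r$ of the $j$th tree has mean $r_j$. Since $F$ is convex, for $k\ge2$,
$$\sum_{(\mathbf s_j)}\prod_{j=1}^kP_j\prod_{j=2}^{k-1}F(r_j)\le(\mathbb EF(r))^{k-2}.$$
For $k=1$ the sum is at most 1. By Lemma 1(a), $\mathbb EF(r)\le(1+\eta)\gamma+o(1)$, and $(1+\eta)\gamma<1$. Summing over $k,y,y'$ completes the proof. $\square$

## 5 Assembling the graph from pieces

Set $s=\lceil n^{1-\epsilon}\rceil$ and $D=\lfloor n^{1-\epsilon/2}\rfloor$.

### 5.1 The construction

The following lemma is proved in Appendix B.

**Lemma 5.** There are arbitrarily large integers $M$ with the following property. Let $J$ be any law on $\{0,1\}^2$ with full support and odds ratio $c$. There is a randomized rule that matches $M$ tails to $M$ heads, given one bit for each of them, such that:

1. the rule is equivariant under permutations of the tails and of the heads;
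2. every matching has probability at least $1/(2c\,M!)$;
3. if the bits are independent with the marginals of $J$, the expected number of matched pairs with bits $(1,1)$ is $MJ(1,1)$.

Fix such a constant $M$, large in terms of $\eta$. Generate a graph as follows.

1. For each isomorphism type of good piece $\mathbf t$, independently take a Poisson number of copies with mean $(1-n^{-0.4})W(\mathbf t)/|\mathrm{Aut}\,\mathbf t|$. Place the vertices of this forest in $[n]$ by a uniform injection.
2. In each class $a$, keep $N_a=M\lfloor(\Lambda_a-n^{0.65})/M\rfloor$ uniformly chosen tails and equally many heads. Partition them uniformly into *groups* of $M$ tails and $M$ heads. The placed forest together with the groups is the *host* $\Gamma$.
3. Label the pieces independently according to their label laws.
4. Independently in each group $g$ of class $a$, apply the rule for $J_a$ to the bits $\sigma_h$, obtaining a matching $\pi_g$.
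5. Let $G$ consist of the forest edges and the matched pairs. Erase loops, repeated edges and unmatched stubs. Label the unused vertices uniformly, subject to there being $K$ ones in total.

We say the construction *fails* if a step cannot be carried out. Call the resulting law $\mathbb A$.

We also need an exactly balanced variant $\mathbb B$. In a good piece, $|\mathbb E\sigma_h-\phi_h|\le c\delta^2$ and $\min\{\phi_h,1-\phi_h\}\ge\delta/(2c)$. By flipping $\sigma_h$ in one direction with probability at most $2c^2\delta$, independently for each stub, we obtain bits $x_h$ with mean exactly $\phi_h$. The law $\mathbb B$ uses $x_h$ in place of $\sigma_h$ in step 4. Under $\mathbb B$ only the labels of forest vertices will be used.

Given $\Gamma$, let $\mathbb Q$ be the law under which the $\pi_g$ are independent and uniform.

We record two elementary estimates. First, the total intensity of the pieces is at most $n$. If a function of a labeled piece is bounded by $n^{2\beta}$, its sum over the forest has variance at most $n^{1+4\beta}$. Hence, with probability tending to one,
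$$\text{any }n^{o(1)}\text{ prescribed sums of this kind are all within }n^{0.55}\text{ of their means.} \tag{9}$$

Second, fix disjoint sets $U_j$ of stubs, of total size at most $2MD$, with $U_j$ inside class $a_j$. Given the forest,
$$\Pr\{\text{each }U_j\text{ lies in a single group}\}\le\prod_j\big((1+o(1))M/\Lambda_{a_j}\big)^{|U_j|-1}. \tag{10}$$
Indeed, reveal the positions of these stubs one at a time. Each stub after the first of its set must take one of at most $M$ positions, among at least $N_{a_j}-2MD$ equally likely ones.

### 5.2 Comparison with the planted model

**Lemma 6.** There is an event $\mathcal G$ with $\mathbb A(\mathcal G)\to1$ on which the construction does not fail and at most $n^{0.66}$ vertices are unused, such that for all $(\sigma,G)$,
$$\mathbb A(\mathcal G,\sigma,G)\le\exp(n^{0.7})\,\mathbb P(\sigma,G).$$

*Proof.* By (6) and Lemma 3, the mean number of forest vertices with label $x$ is $(1-n^{-0.4})n\rho_x+o(1)$. By the Mecke formula, the mean number of tails of class $a$ is $\Lambda_a+O(n^{0.61})$, and the mean number of those with label 1 is $\phi_h\Lambda_a+O(n^{0.61})$. The same holds for heads. Let $\mathcal G$ be the event that:

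- the construction does not fail;
- there are at most $n^{0.66}$ unused vertices, unmatched stubs and erased edges in total;
- in each class, the empirical law $\widehat J_a$ of the matched label pairs is within $n^{-0.3}$ of $J_a$.

Estimate (9) controls failure, unused vertices and unmatched stubs. By (10), the expected number of erased edges is $n^{O(\beta)}$.

For the last condition, fix a labeled forest satisfying (9) and the kept stubs. The labels in a group are within $O(n^{-0.34})$ in total variation of independent bits with the marginals of $J_a$. Bounded functions of two different groups have covariance $O(1/N_a)$. Lemma 5 and Chebyshev's inequality give the condition. Thus $\mathbb A(\mathcal G)\to1$.

Given the labeled forest and the kept stubs, the law of the matching in class $a$ is invariant under label-preserving permutations of tails and of heads. A matching with $N_{xx'}$ pairs labeled $(x,x')$ therefore has probability at most
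$$\frac{\prod N_{xx'}!}{\prod N_{x\cdot}!\prod N_{\cdot x'}!}=\frac{\exp\big(N_aI(\widehat J_a)+O(\log n)\big)}{N_a!},$$
where $I$ is mutual information. For $a=(z,y)$, the density of $J_a$ with respect to the product of its marginals is
$$\psi_a(x,x')=\frac{w(x,x')\,w(r(z),r(y))}{w(x,r(y))\,w(r(z),x')}.$$
We have $I(\widehat J_a)\le\mathrm{KL}(\widehat J_a\|J_a)+\sum\widehat J_a\log\psi_a$, and on $\mathcal G$ the divergence is $O(n^{-0.6}\delta^{-2})$. Also $1/N_a!\le e^{\Lambda_a}\Lambda_a^{-N_a}$. So on $\mathcal G$ the complete matching has probability at most
$$\exp\Big(n^{0.5}+\sum_a\Lambda_a\Big)\prod_{\text{matched pairs}}\frac{\psi_a(x,x')}{\Lambda_a}.$$
The factor $\psi_a/\Lambda_a$ of a matched pair, multiplied by the two stub factors in $W$, is exactly $\frac q2w(x,x')$.

Let $\Lambda_0$ be the total intensity of the pieces. A labeled forest $F$ with $n'$ vertices has probability at most $e^{-\Lambda_0}W(F,\sigma)/|\mathrm{Aut}(F,\sigma)|$, where $W$ is multiplicative over pieces. Each placement has probability $(n-n')!/n!\le e^nn^{-n'}$. At most $|\mathrm{Aut}(F,\sigma)|$ pairs of a placement and a matching produce a given placed, matched forest.

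Now fix $(\sigma,G)$. There are $\exp(O(n^{0.66}\log n))$ ways to specify the unused vertices, the erased edges, and the unmatched stubs with their marks and incoming colors. By uniqueness of colors, these data determine which edges are matched pairs. Only the orientations of those pairs remain, and summing over them cancels the factors $1/2$.

Each unused vertex, erased edge or unmatched stub costs a factor at most $e^{O(d)}$. Therefore
$$\mathbb A(\mathcal G,\sigma,G)\le\exp\Big(n^{0.68}+n-\Lambda_0+\sum_a\Lambda_a\Big)\prod_{i\in[n]}\rho_{\sigma_i}e^{-d_{\sigma_i}}\prod_{ij\in G}q\,w(\sigma_i,\sigma_j).$$

The number of pieces is the number of forest vertices minus the number of forest edges. Forest edges carry a rare color, so their mean number is at most $\Lambda-\sum_a\Lambda_a$. Hence $n-\Lambda_0+\sum_a\Lambda_a\le\Lambda+2n^{0.6}$. Moreover $\sum_id_{\sigma_i}=2\Lambda$. The lemma follows on comparing with
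$$\mathbb P(\sigma,G)\ge e^{-\Lambda-O(d^2)}\prod_i\rho_{\sigma_i}\prod_{ij\in G}q\,w(\sigma_i,\sigma_j).\qquad\square$$

### 5.3 The low-degree likelihood ratio

For a set $A$ of forest vertices, put $\sigma_A=\prod_{i\in A}\sigma_i$. Let $\mathcal L_A$ be the density with respect to $\mathbb Q$ of the measure $\mathbb B\{\sigma_A=1,\ \pi\in\cdot\mid\Gamma\}$. Let $\mathcal L_A^{\le D}$ be its projection in $L^2(\mathbb Q)$ onto the span of functions of at most $D$ of the $\pi_g$.

**Lemma 7.** With probability tending to one, the host satisfies
$$\sum_{|A|=s}\|\mathcal L_A^{\le D}\|_2^2\le\big(e^{11}n\rho^2/s\big)^s. \tag{11}$$

*Proof.* **Expansion in one group.** Put $\xi_h=(x_h-\phi_h)/\sqrt{\phi_h(1-\phi_h)}$ and $\xi_U=\prod_{h\in U}\xi_h$. Write the density of the rule with respect to a uniform matching as the multilinear polynomial $\sum_{U\subset g}\ell_U(\pi_g)\xi_U$. If the bits were independent, $\ell_U(\pi_g)$ would be the conditional mean of $\xi_U$ given $\pi_g$. Lemma 5 then gives the following facts.

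- $\ell_\emptyset=1$, and every other $\ell_U$ has mean zero under $\mathbb Q$.
- $\ell_U=0$ if $U\neq\emptyset$ contains only tails or only heads.
- For a tail $h$ and a head $h'$, $\ell_{\{h,h'\}}=\frac{M\alpha_a}{M-1}\big(\mathbf 1\{\pi_g(h)=h'\}-\frac1M\big)$.
- $\sum_U\|\ell_U\|_2^2\le M!$.

For a uniform matching, $\mathrm{Var}\sum_hu_{h,\pi(h)}\le\sum u_{hh'}^2/(M-1)$. We separate the pairs from the larger sets using $\|f+f'\|^2\le(1+1/M)\|f\|^2+(1+M)\|f'\|^2$. The Gram matrix of the nonzero $\ell_U$, $U\ne\emptyset$, is then dominated by the diagonal matrix with entries
$$\omega(U)=(1+O(1/M))\,\alpha_a^2/M\quad(|U|=2),\qquad\omega(U)=(M+1)!\quad(|U|\ge3).$$
Set $\omega(\emptyset)=1$, and $\omega(U)=0$ for nonempty one-sided $U$. Tensor products preserve the domination, so
$$\|\mathcal L_A^{\le D}\|_2^2\le\sum_U(\mathbb E\,\sigma_A\xi_U)^2\prod_g\omega(U\cap g), \tag{12}$$
where $U$ ranges over sets of kept stubs meeting at most $D$ groups. The expectation factorizes over pieces.

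**Transfer matrices.** The *type* of a stub is its class together with its mark. There are $n^{o(1)}$ types. Define two matrices indexed by types.

- $\mathbf P$ sums $\mathrm{corr}^2(\sigma_h,\sigma_{h'})$ over ordered pairs of distinct stubs of the given types in a common piece.
- $\mathbf B$ has entry $(1+\eta)\alpha_a^2/\Lambda_a$ between the two types of class $a$, and zero elsewhere.

By Lemma 4, $\sum_{\ell\ge0}\mathbf B((\mathbb E\mathbf P)\mathbf B)^\ell$ has entries at most $n^{-1+5\beta}$. By (9), we may assume that $\mathbf P$ is within $n^{0.55}$ of $\mathbb E\mathbf P$ entrywise. Expanding in powers of the difference gives the entrywise bounds
$$\mathbf R:=\sum_{\ell\ge0}\mathbf B(\mathbf P\mathbf B)^\ell\le2n^{-1+5\beta},\qquad\mathbf P\le n^{1+2\beta}.$$
By (6), (9) and Lemma 1(a), we may also assume $\sum_i(\mathbb E\sigma_i)^2\le4n\rho^2$. Fix a forest with these properties.

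**Counting.** Let $\chi=s/(n\rho^2)$, so that $\chi n^\beta\to0$. Multiply (12) by $\chi^{|A|}$, sum over all $A$, and average over the groups using (10).

Call the nonempty sets $U\cap g$ *blocks*. For large $M$, a block of size two receives weight at most the corresponding entry of $\mathbf B$. A block of size $k\ge3$ receives weight at most $Cn^{(-1+2\beta)(k-1)}$.

The pieces not meeting $U$ contribute at most $\exp(2\chi\sum_i(\mathbb E\sigma_i)^2)\le e^{8s}$.

Form a bipartite multigraph whose nodes are the blocks and the pieces meeting $U$, and whose edges are the stubs of $U$. Call a piece *pinned* if it meets $A$. An unpinned piece of degree one contributes zero, because $\mathbb E\xi_h=0$. An unpinned piece of degree two contributes at most $\mathrm{corr}^2(\sigma_h,\sigma_{h'})$, because the flips are independent.

Call a node *special* if it is pinned or has degree at least three. The multigraph consists of special nodes, paths joining them, and separate cycles. All collections of separate cycles together contribute at most $\exp(\mathrm{tr}\,\mathbf R\mathbf P)\le\exp(n^{8\beta})$.

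For every stub in a block of size at least three, move a factor $1/n$ from the block to the path that starts with that stub. Since $\xi_h^2\le2c/\delta$, all choices of a special node with $k$ ordered ends then have total weight at most $n^{1+4\beta k}$ if it is unpinned. If it is pinned, the total weight is at most $s\,n^{4\beta k}$.

The total weight of the paths between two given ends is bounded by an entry of
$$\mathbf R,\qquad n^{-1}(\mathbf I+\mathbf R\mathbf P),\qquad\text{or}\qquad n^{-2}(\mathbf P+\mathbf P\mathbf R\mathbf P),$$
according as zero, one or two of the ends belong to blocks. In every case it is at most $n^{-1+10\beta}$. Here we have dropped distinctness constraints, which only adds nonnegative terms.

Suppose there are $j$ paths, $v$ unpinned special nodes and $u$ pinned ones. Then $j\le2MD$ and $v\le2j/3$. There are at most $4^j$ degree sequences and $(2j)^j$ pairings of the ends. Using $\sum_{v\le2j/3}n^v/v!\le e^j(n/j)^{2j/3}$, the special nodes and paths contribute at most
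$$\sum_{j\le2MD}\ \sum_{v\le2j/3}\ \sum_u(8j\,n^{-1+18\beta})^j\,\frac{n^v}{v!}\,\frac{s^u}{u!}\le e^s\sum_{j\le2MD}\big(8e\,n^{18\beta}(j/n)^{1/3}\big)^j\le2e^s.$$
The last step uses $18\beta<\epsilon/6$.

Thus $\sum_A\chi^{|A|}\|\mathcal L_A^{\le D}\|_2^2$ has mean at most $e^{10s}$ over the groups. Markov's inequality gives (11). $\square$

## 6 Proofs of main results

We use two classical facts about polynomial-size circuits of constant depth. They can distinguish inputs with at most $k$ ones from inputs with at least $2k$ ones [1]. They can also count the ones exactly when there are polylogarithmically many [6].

**Proof of Theorem 2.** Suppose the event in (3) has probability at least a constant $a>0$ for infinitely many $n$. By averaging we may fix the random bits of the circuit.

*Step 1: transfer to $\mathbb A$.* Let $\mathcal S_\sigma$ be the set of graphs with maximum degree at most $(\log n)^{2b+2}$ on which the event in (3) holds for $\sigma$. For at least a fraction $a/4$ of the $\sigma$, we have $\mathbb P(\mathcal S_\sigma\mid\sigma)\ge a/4$.

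Given $\sigma$, the $n$ rows of the upper triangle of the adjacency matrix are independent. For such $\sigma$, the bounded differences inequality [14] shows that $G$ differs from every member of $\mathcal S_\sigma$ in more than $n^{0.88}$ rows with probability at most $(4/a)\exp(-n^{0.76}/2)$.

Under $\mathbb A$, given no failure, $\sigma$ is uniform. Lemma 6 therefore shows that, with $\mathbb A$-probability at least $a/5$, changing at most $n^{0.88}$ rows puts $G$ in $\mathcal S_\sigma$.

Consider all circuits obtained from the given one by replacing each oracle gate with a constant, and replacing at most $n^{0.88}$ input rows with constant rows having at most $(\log n)^{2b+2}$ ones. There are at most $2^s\exp(n^{0.89})\le e^s$ of them. On the event just described, one of them reproduces a successful output.

By averaging, we can fix one such circuit and one host $\Gamma$ satisfying (11) for which
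$$\mathbb A\big\{|\widehat C|\le2K,\ X\ge\rho^{1/3}K/2\ \big|\ \Gamma\big\}\ge ae^{-s}/6. \tag{13}$$
From now on $\widehat C$ is the output of this circuit, which has no oracle gates, and $X$ counts the forest vertices in $\widehat C$ with label 1. All expectations below are conditional on $\Gamma$.

*Step 2: transfer to $\mathbb B$.* Approximate counting gives Boolean functions $F$ and $F_\sigma$ with the following properties.

- $F=1$ if $|\widehat C|\le2K$, and $F=0$ if $|\widehat C|\ge4K$.
- $F_\sigma=1$ if $X\ge\rho^{1/3}K/2$, and $F_\sigma=0$ if $X\le\rho^{1/3}K/4$.

Each entry of the adjacency matrix is an OR of functions of single coordinates $\pi_g$. So $FF_\sigma$ is an $(S+n^{O(1)},H+O(1))$-function in the sense of Appendix A. So is $F_A=F\cdot\mathbf 1\{A\subset\widehat C\}$. By (2), their parameter $\Delta$ satisfies $\Delta\le\delta^{-Cc_0}$.

Given the forest labels, the laws of $\pi$ under $\mathbb A$ and $\mathbb B$ are product measures. By Lemma 5(2), the probabilities of each $\pi_g$ under the two laws have ratio $1+O(\delta)$. If $c_0$ is small, Lemma 9 applies. Together with (13) and Jensen's inequality it gives $\mathbb E_{\mathbb B}[FF_\sigma]\ge e^{-3s}$. Hence
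$$\mathbb E_{\mathbb B}\Big[F\binom Xs\Big]\ge e^{-3s}\Big(\frac{\rho^{1/3}K}{4s}\Big)^s. \tag{14}$$

*Step 3: transfer to $\mathbb Q$.* The left side of (14) equals $\sum_{|A|=s}\mathbb E_{\mathbb Q}[\mathcal L_AF_A]$. Apply Lemma 11 to each term with $k=2s\log n$. This is allowed because $\Delta=n^{o(1)}$, so $D\ge k\Delta^C$. Since $F=1$ forces $|\widehat C|<4K$,
$$\sum_{|A|=s}\mathbb E_{\mathbb Q}F_A\le\binom{4K}s\le(4eK/s)^s.$$
Cauchy–Schwarz and (11) now give
$$\mathbb E_{\mathbb B}\Big[F\binom Xs\Big]\le1+4\Big(\frac{e^{11}n\rho^2}s\Big)^{s/2}\Big(\Big(\frac{4eK}s\Big)^{s/2}+1\Big)\le\Big(\frac{C\rho^{1/2}K}s\Big)^s.$$
This contradicts (14) because $\rho\to0$, and proves (3).

If $|\widehat C|>2K$, then $|\widehat C\triangle C^*|>K$. In all cases $|\widehat C\triangle C^*|\ge K-|\widehat C\cap C^*|$. The last assertion of the theorem follows. $\square$

**Proof of Theorem 1.** Let $\nu=\log((n-K)/K)$. By [9, Lemma 8], thresholding the BP log likelihood ratio at $\nu$ after $\log^*\nu+O(1)$ rounds has error probability $p_e=o(K/n)$ on the tree. When the log likelihood ratio is within 1 of $\nu$, the conditional error probability is at least $1/(1+e)$. Perturbing the ratio by at most 1 therefore leaves the error probability $O(p_e)$. The coupling in [9, Lemma 10] transfers this bound to $G$ at cost $n^{-1+o(1)}$ per vertex.

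A BP update is a constant plus a sum, over neighbors, of a bounded nonnegative 1-Lipschitz function of the incoming messages. Except with probability $n^{-2}$, all degrees are polylogarithmic. Storing messages with $O(\log n)$ bits then keeps the final error below 1.

Each round takes constant depth and polynomial size. Evaluate the summands by table lookup, count the ones in each bit position, and add the resulting $O(\log n)$ numbers of $O(\log n)$ bits. $\square$

**Proof of Corollary 1.** The converse follows from Theorem 2 and the information limit.

For achievability we implement [9, Algorithm 2]. Its analysis needs, on each of a constant number of induced subgraphs, an estimate that has a prescribed size, depends only on that subgraph, and makes $o(K)$ errors. The proof of Theorem 1 gives $o(K)$ errors, using the version of [9, Lemma 10] for a community of random size. We correct the size by adding or removing the lowest-numbered vertices, which at most doubles the error up to $o(K)$. The cutoff index takes $O(\log n)$ oracle gates.

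The votes are counts of polylogarithmically many neighbors. Selecting the $K$ largest votes needs a cutoff value and a tie-breaking index, which take another $O(\log n)$ oracle gates. $\square$

## Appendix A. Circuits on product spaces

Consider a product of $N$ finite probability spaces with full support. An *$(S,H)$-function* is a $\{0,1\}$-valued function computed by a circuit of size $S$ and depth $H\ge1$, without oracle gates, whose inputs are Boolean functions of single coordinates. We assume $S\ge\max\{N,16\}$ and put $\Delta=(\log S)^H$. In this appendix $C$ denotes sufficiently large absolute constants.

Let $f=\sum_Uf_U$ be the orthogonal (Efron–Stein) decomposition. Put $f^{=j}=\sum_{|U|=j}f_U$ and $W_k(f)=\sum_{j\ge k}\|f^{=j}\|_2^2$. Degree refers to this decomposition. We use two results about circuits of size $S$ and depth $H$ with Boolean inputs.

- **Tal [22].** Under the uniform measure, $W_k(f)\le2\cdot2^{-k/O(\log S)^{H-1}}$.
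- **Harsha and Srinivasan [11, Lemma 10].** For $0<\varepsilon<1/2$ there is a random pair $(P,\mathcal E)$ such that, for every input $x$, $\Pr\{\mathcal E(x)=1\}\le\varepsilon$, and $\mathcal E(x)=0$ implies $P(x)=f(x)$. Here $P$ is a real polynomial with $\deg P$ and $\log\|P\|_\infty$ at most $(\log S)^{O(H)}\log(1/\varepsilon)$. The circuit $\mathcal E$ has size $(S\log(1/\varepsilon))^{O(1)}$ and depth $H+O(1)$.

**Lemma 8.** Under any product measure, an $(S,H)$-function satisfies $W_k(f)\le4e^{-k/L}$ with $L=\Delta^C$.

*Proof.* Take independent samples $X^0,X^1$, and let $F(y)=f(X_1^{y_1},\dots,X_N^{y_N})$ for $y\in\{0,1\}^N$. Tal's bound applies to $F$. Its Fourier coefficients satisfy $\mathbb E\widehat F(V)^2=\sum_{U\supset V}2^{-|U|}\|f_U\|_2^2$. Hence $\mathbb EW_{\lceil k/2\rceil}(F)\ge W_k(f)/2$. $\square$

**Lemma 9.** Let $\nu,\nu'$ be product measures with $|\nu_g'/\nu_g-1|\le\Delta^{-C}$ pointwise in each coordinate $g$. Then every $(S,H)$-function satisfies $\mathbb E_{\nu'}f\ge(\mathbb E_\nu f)^2/11$.

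*Proof.* Assume $f\not\equiv0$, and let $\delta_1$ be the assumed bound on the ratios. Interpolate linearly in each coordinate, and let $u(t)$ be the mean of $f$ at time $t\in[0,1]$. Then $u'=\sum_g\mathbb E[f\varphi_g]$, where $\varphi_g$ depends only on coordinate $g$, has mean zero, and is bounded by $2\delta_1$.

Let $\mathbb E_g$ average over coordinate $g$. For Boolean $f$ we have $\mathbb E|f-\mathbb E_gf|=2\|f-\mathbb E_gf\|_2^2$. Since $W_k(f)\le\min\{u,4e^{-k/L}\}$,
$$|u'|\le4\delta_1\sum_{k\ge1}W_k(f)\le4\delta_1L\,u\log(4e/u).$$
If $4\delta_1L\le\log2$, then $\log(4e/u)$ at most doubles. Thus $u(1)\ge u(0)^2/(4e)$. $\square$

**Lemma 10.** For every $(S,H)$-function $f$ and every $k\ge1$, there is $\tilde f$ of degree at most $k\Delta^C$ with $\|f-\tilde f\|_4\le e^{-k}$.

*Proof.* With $L$ from Lemma 8, define the entire function
$$F(\zeta)=\sum_j\exp\Big(-\frac{j(\cosh\zeta-1)}{4L}\Big)f^{=j}.$$
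For real $\zeta$ this is a noise operator applied to $f$, so $\|F(\zeta)\|_\infty\le1$. On $\operatorname{Im}\zeta=\pm\pi/2$, the number $\cosh\zeta$ is imaginary, and Lemma 8 gives $\|F(\zeta)\|_2^2\le12L$. The function $F$ is bounded on the strip between these lines. Complex interpolation therefore gives $\|F(\zeta)\|_4\le(12L)^{1/4}$ on $\operatorname{Im}\zeta=\pm\pi/4$.

Choose $R>0$ with $\cosh R/\sqrt2-1=4L(1+\log2N)$. Integrating around the rectangle with corners $\pm R\pm i\pi/4$,
$$f=F(0)=\frac1{2\pi i}\oint F(\zeta)\,e^{k(\cosh2\zeta-1)}\,\frac{d\zeta}\zeta.$$
On the horizontal sides $\cosh2\zeta$ is imaginary, so these sides contribute $O(RL^{1/4}e^{-k})$ in $L^4$.

Since $\|f^{=j}\|_\infty\le(2N)^j$, on the vertical sides the degree-$j$ part of $F(\zeta)$ is bounded by $e^{-j}$. Their terms of degree above $k(1+\cosh2R)$ therefore contribute $O(e^{-k})$.

Let $\tilde f$ be the real part of the remaining terms. Since $\cosh2R=O(L^2\log^22N)$, replacing $k$ by $k+C\log(RL)$ finishes the proof. $\square$

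**Lemma 11.** Let $\mathbb Q$ be a product measure, and let $\mathcal L\ge0$ satisfy $\mathbb E_{\mathbb Q}\mathcal L\le1$. If $1\le k\le S$ and $D\ge k\Delta^C$, then every $(S,H)$-function satisfies
$$\mathbb E_{\mathbb Q}[\mathcal Lf]\le e^{-k}+4\|\mathcal L^{\le D}\|_2\big((\mathbb E_{\mathbb Q}f)^{1/2}+e^{-k}\big).$$

*Proof.* Apply the result of Harsha and Srinivasan to $1-f$ with $\varepsilon=e^{-2k}/2$. Fix a pair $(P,\mathcal E)$ with $\mathbb E_{\mathbb Q}[(1+\mathcal L)\mathcal E]\le e^{-2k}$. By Lemma 10 there is $\tilde{\mathcal E}$ of degree $k\Delta^{O(1)}$ with $\|P\|_\infty\|\mathcal E-\tilde{\mathcal E}\|_4\le e^{-k}$. Put
$$Y=1-P(1-\tilde{\mathcal E})=\max\{f,\mathcal E\}+P(\tilde{\mathcal E}-\mathcal E).$$
If $f=1$ and $\mathcal E=0$, then $P=0$ and $Y=1$. So $f\le Y^2+\mathcal E$ pointwise. Since $Y^2$ has degree at most $D$,
$$\mathbb E_{\mathbb Q}[\mathcal Lf]\le e^{-2k}+\|\mathcal L^{\le D}\|_2\|Y\|_4^2.$$
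The second expression for $Y$ gives $\|Y\|_4^2\le2(\mathbb E_{\mathbb Q}f+e^{-2k})^{1/2}+2e^{-2k}$. $\square$

## Appendix B. Proof of Lemma 5

Let $\phi,\phi'$ be the marginal means of $J$, and let $v=J_{11}-\phi\phi'$ be its covariance. With probability $\vartheta$, choose uniformly among the matchings with the most $(1,1)$ pairs. Otherwise choose a uniform matching. This rule is equivariant. Property 3 holds if $\vartheta=v/G_M$, where
$$G_M=\tfrac1M\,\mathbb E\min\{\mathrm{Binom}(M,\phi),\mathrm{Binom}(M,\phi')\}-\phi\phi'$$
and the binomial variables are independent. For property 2 it suffices to show $v\le(1-\frac1{2c})G_M$.

Exchanging the two sides, or complementing all bits, preserves $v$, $G_M$ and the odds ratio. We may thus assume $\phi\le\min\{\phi',1-\phi'\}$. The identity $J_{11}J_{00}=cJ_{10}J_{01}$ gives
$$v=\kappa J_{10}J_{01}\le\kappa\phi\phi',\qquad\phi(1-\phi')=J_{10}(1+\kappa J_{01})\le cJ_{10}.$$
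Since $v=\phi(1-\phi')-J_{10}$, we also have $v\le(1-1/c)\phi(1-\phi')$. It is therefore enough to prove either $G_M\ge2\kappa\phi\phi'$ or $G_M\ge(1-\frac1{2c})\phi(1-\phi')$.

By superadditivity of the minimum, $G_M\ge G_{M'}$ whenever $M'$ divides $M$. Let $M_0=\lceil4c\rceil$, choose a small constant $t_0>0$, and let $M$ be a large multiple of $2M_0$.

- If $\phi'\le t_0$, consider the event that both binomial variables are positive. It gives $G_{M_0}\ge(M_0/2-1)\phi\phi'\ge2\kappa\phi\phi'$.
- If $\phi'\ge1-t_0$, then $G_2=\phi(1-\phi)\phi'(1-\phi')\ge(1-t_0)^2\phi(1-\phi')$.
- Otherwise, let $X\sim\mathrm{Binom}(M-1,\phi)$ and $Y\sim\mathrm{Binom}(M,\phi')$ be independent. Then
$$G_M=\phi(1-\phi')-\phi\,\mathbb E\Big(1-\frac Y{1+X}\Big)_+.$$
The expectation tends to zero as $M\to\infty$, uniformly over $\phi\le\phi'$ and $t_0\le\phi'\le1-t_0$.

In each case the required bound holds. $\square$

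## References

[1] M. Ajtai. Approximate counting with uniform constant-depth circuits. In *Advances in Computational Complexity Theory*, AMS, 1993.

[2] C. Bordenave and P. Caputo. Large deviations of empirical neighborhood distribution in sparse random graphs. *Probab. Theory Related Fields* 163, 2015.

[3] M. Braverman. Polylogarithmic independence fools AC⁰ circuits. *J. ACM* 57, 2010.

[4] G. Bresler and T. Jiang. Detection-recovery and detection-refutation gaps via reductions from planted clique. *COLT*, 2023.

[5] Y. Deshpande and A. Montanari. Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time. *Found. Comput. Math.* 15, 2015.

[6] R. Fagin, M. Klawe, N. Pippenger and L. Stockmeyer. Bounded-depth, polynomial-size circuits for symmetric functions. *Theoret. Comput. Sci.* 36, 1985.

[7] D. Gamarnik, A. Jagannath and A. S. Wein. Hardness of random optimization problems for Boolean circuits, low-degree polynomials, and Langevin dynamics. *SIAM J. Comput.* 53, 2024.

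[8] D. Gamarnik, E. Mossel and I. Zadik. Sharp thresholds imply circuit lower bounds: from random 2-SAT to planted clique. arXiv:2311.04204.

[9] B. Hajek, Y. Wu and J. Xu. Recovering a hidden community beyond the Kesten–Stigum threshold in $O(|E|\log^*|V|)$ time. *J. Appl. Probab.* 55, 2018. arXiv:1510.02786.

[10] B. Hajek, Y. Wu and J. Xu. Information limits for recovering a hidden community. *IEEE Trans. Inform. Theory* 63, 2017.

[11] P. Harsha and S. Srinivasan. On polynomial approximations to AC⁰. *Random Structures Algorithms* 54, 2019. arXiv:1604.08121.

[12] S. B. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*, 2017.

[13] Z. Li. Algorithmic contiguity from low-degree heuristic II: predicting detection-recovery gaps. arXiv:2604.17410.

[14] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

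[15] M. Mendel and A. Naor. Nonlinear spectral calculus and super-expanders. *Publ. Math. IHÉS* 119, 2014.

[16] A. Moitra, E. Mossel and C. Sandon. Parallels between phase transitions and circuit complexity? *COLT*, 2020.

[17] A. Montanari. Finding one community in a sparse graph. *J. Stat. Phys.* 161, 2015.

[18] B. Rossman. On the constant-depth complexity of $k$-clique. *STOC*, 2008.

[19] T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50, 2022.

[20] Y. Sohn and A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.

[21] L. Stockmeyer and U. Vishkin. Simulation of parallel random access machines by circuits. *SIAM J. Comput.* 13, 1984.

[22] A. Tal. Tight bounds on the Fourier spectrum of AC⁰. *CCC*, 2017.
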